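# Forgetting the Deadline: Alternating Offers with an Absentminded Bargainer

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two impatient parties alternate offers over a divisible surplus until a deadline. The party who opens is absentminded: he cannot tell the periods apart. Suppose there are at least three periods and his opponent accepts when indifferent. I show that every multiself equilibrium has immediate agreement on exactly the terms of Rubinstein's infinite-horizon game, whatever the deadline and whoever moves last. This holds for any concave Pareto frontier and any pair of discount factors, with no Markov restriction. One bit of memory overturns the result. Suppose he remembers only whether he has ever offered a concession, and he also has the last offer. With frequent offers, there are then wars of attrition with deadline effects, every distribution of agreement dates can be approximated, and any interior payoff pair is attained once the deadline is distant enough. Without this bit, delay vanishes with frequent offers under every irreducible Markov rule for choosing the proposer.

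> *"And ever since that," the Hatter went on in a mournful tone, "he won't do a thing I ask! It's always six o'clock now."*
>
> — Lewis Carroll, *Alice's Adventures in Wonderland*

## 1 Introduction

The standard finite-horizon bargaining model depends heavily on the parties' ability to count. Let two players with discount factor 0.99 alternate offers over a dollar. The first mover receives 99 cents if there are three periods and 2 cents if there are four. Applied work usually avoids this sensitivity by using the infinite-horizon model of Rubinstein (1982). One defense of that practice is that an infinite horizon describes how players perceive a game, even when the game has an end (Rubinstein, 1991).

Wittbrodt (2025) proposes to model the inability to count directly, by keeping the horizon finite and making a player *absentminded*. When one party makes all the offers from a menu of two, he finds that absentmindedness can yield both bargaining power and delay. In his two-period model with side payments, however, any discounting removes both effects, because the sole proposer can shave every concession. This leaves open the standard case, where the surplus is divisible, waiting is costly, and both sides make offers. Does absentmindedness explain delay there, or does it justify the infinite-horizon model?

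I show that it justifies the infinite-horizon model exactly. Let the parties alternate offers for at least three periods. The party who opens is absentminded, while his opponent has perfect recall and accepts when indifferent. Then the unique equilibrium outcome is immediate agreement on Rubinstein's terms (Theorem 1). No limit is taken, and the deadline may be imminent. The informed party may signal the date through her offers, and beliefs after unexpected offers are unrestricted. Moreover, if the opponent has the last offer, no memory of any kind gives the first mover more than absentmindedness does (Corollary 1).

The reason is that an absentminded player evaluates a decision by averaging over all the occasions on which he faces it. If play continues past the first period, his opponent's accepted demands must be large enough to justify her waiting. The demands he *hears* are larger still on average, since large demands are the ones he rejects. He therefore does better by making an offer that she accepts at every date.

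This argument uses the fact that such an offer has no effect on his later behavior. I next give him one bit of memory, which records whether he has ever offered a concession. If he has the last offer and offers are frequent, there are now equilibria in which the parties hold out for a positive length of real time and settle at the deadline with positive probability. Any distribution of agreement dates can be approximated. With a sufficiently distant deadline, any payoff pair in the interior of the feasible set is an equilibrium payoff (Theorem 2). Thus agreement is immediate with no memory and with perfect memory, while one bit supports a folk theorem.

Finally, I return to the absentminded player and let any irreducible Markov chain choose the proposer. Offers can then be rejected in equilibrium, but real-time delay and disagreement vanish as offers become frequent (Theorem 3).

### Related Literature

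The closest paper is Wittbrodt (2025), from which I take the model of absentmindedness in bargaining and the solution concept. These build on Piccione and Rubinstein (1997), Aumann, Hart and Perry (1997), and Lambert, Marple and Shoham (2019). The equilibrium path in Theorem 2 adapts his mixing equilibrium, in which a greedy offer is repeated and sometimes followed by a concession. What is new is that this path survives discounting, a continuum of offers and counteroffers, and that it lasts for a positive length of real time.

Theorem 1 connects the models of Ståhl (1972) and Rubinstein (1982). Yildiz (2011) also obtains Rubinstein's outcome in a finite game, by means of an arbitrator who maximizes the Nash product. Theorem 3 applies the test of Gul and Sonnenschein (1988), who ask whether delay survives frequent offers. Hurkens and Vulkan (2015) study privately known deadlines in a matching market. My proofs use the undercutting argument of Diamond (1971) and, for Corollary 1, the bounding argument of Shaked and Sutton (1984).

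Deadline effects are documented by Roth, Murnighan and Schoumaker (1988). They have been derived from imperfect control over the timing of offers (Ma and Manove, 1993), private values (Fuchs and Skrzypacz, 2013), and obstinate types (Fanning, 2016). The idea that a concession is deterred by the weakness that follows it appears in Ausubel and Deneckere (1989) and Abreu and Gul (2000). Here there are no payoff types or obstinate types. That bounded memory can defeat backward induction goes back at least to Neyman (1985). Berker et al. (2025) study when recall helps or hurts a player.

## 2 Model

There are two players, $A$ (he) and $C$ (she). An agreement is a number $z\in[0,1]$. It gives $z$ to $C$ and $f(z)$ to $A$.

**Assumption 1 (Divisibility).** *The frontier $f$ is continuous, concave and strictly decreasing, with $f(0)=1$ and $f(1)=0$.*

There are $T\ge3$ periods. Player $A$ proposes in odd periods and $C$ in even periods, and the other player accepts or rejects. Agreement on $z$ in period $t$ yields $\delta_C^{t-1}z$ and $\delta_A^{t-1}f(z)$, where $\delta_A,\delta_C\in(0,1)$. If all $T$ offers are rejected, both receive zero. A player's *rejection payoff* is his or her expected payoff if the current offer is rejected, measured in current-period units.

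Player $C$ observes the whole history. Player $A$ has a *memory*, which is a map from the history at the start of a period to a set of states. He observes only the state, his role, and, when responding, the current offer. I call a state together with a role a *position*. Both players use measurable behavioral strategies.

Player $A$ is *absentminded* if there is a single state. His strategy is then a distribution $F$ of offers and a probability $p(z)$ of accepting each offer $z$.

Beliefs are derived from frequencies. Fix a position and a distribution $\nu$ over histories at which it occurs for the first time. Start play from $\nu$, follow the strategies, and count every occurrence of the position. Normalizing the expected counts gives a distribution over histories. Beliefs are *consistent* if, for each position, they are obtained in this way from some $\nu$, subject to two requirements:

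- If the position is reached with positive probability, $\nu$ is the actual distribution of its first occurrence.
- A responder also conditions on the offer by Bayes' rule wherever it applies. Beliefs after other offers are unrestricted.

**Definition (MBE).** Strategies and beliefs form a *multiselves bargaining equilibrium* if:

1. $C$'s strategy is optimal after every history, and she accepts when indifferent.
2. At each information set, $A$'s behavior maximizes his expected payoff given his belief. He takes as fixed his own behavior at all other nodes, including later nodes of the same information set.
3. Beliefs are consistent.

As in Wittbrodt (2025), the payoffs in condition 2 are those of the game, so a node in period $t$ carries the factor $\delta_A^{t-1}$.

## 3 Analysis

Rubinstein's infinite-horizon offers, $x^*$ by $A$ and $z^*$ by $C$, solve

$$x^*=\delta_Cz^*,\qquad f(z^*)=\delta_Af(x^*).\tag{1}$$

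Since $\log f$ is concave and strictly decreasing, the ratio $f(z)/f(\delta_Cz)$ falls strictly from $1$ to $0$ on $[0,1]$. Hence (1) has a unique solution.

One equilibrium with an absentminded player is easy to find. He always offers $x^*$ and accepts any $z\le z^*$. Player $C$ gains nothing from knowing the date, since he behaves in the same way at every date. He in turn believes that the game has just begun, since it never lasts long.

One might expect other equilibria. Player $A$ could make a low offer in the hope that the deadline has come. Player $C$ could signal that it has not by making demands that are often rejected. Either behavior prolongs the game, and so creates the uncertainty about the date that might sustain it. The first theorem rules this out.

**Theorem 1 (The Deadline Is Irrelevant).** *Let $A$ be absentminded and make the first offer. For every $T\ge3$ and all $\delta_A,\delta_C\in(0,1)$, an MBE exists. In every MBE, $A$ offers $x^*$ in period 1 and $C$ accepts.*

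Proofs are in the Appendix. The convention that $C$ accepts when indifferent is used only to determine the terms. Immediate agreement holds without it.

To see the argument, let $c$ be $C$'s rejection payoff in period 1. She faces a stationary opponent and a shrinking horizon, so she accepts anything above $c$ at every date. Player $A$ can therefore secure $f(c)$ whenever he proposes.

Now suppose that period 2 is reached. Her accepted demands must average at least $c$, or she would not have waited. Larger demands are accepted less often, so the demands she makes average at least $c$ as well. Every demand she makes is one that $A$ is willing to accept, so his average payoff as a responder is at most $f(c)$. A rejected offer thus costs him a period and leads to a role worth no more than he could have secured at once. The proof shows that the gains from low offers that happen to be accepted cannot cover this loss.

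Theorem 1 determines when forgetting is a source of bargaining power.

**Corollary 1.** *Let $T\ge3$ and let $A$ make the first offer.*

1. *$A$ is strictly better off absentminded than with perfect recall if $T$ is even, and strictly worse off if $T$ is odd.*
2. *If $T$ is even, then under any memory and in any MBE, $C$ receives at least $x^*$ and $A$ at most $f(x^*)$. Absentmindedness is therefore an optimal memory for $A$.*

### 3.1 One Bit of Memory

Suppose now that $A$ remembers whether he has ever offered a concession. Under this *one-bit memory*, the state is $0$ as long as all his past offers equal $0$, and it is $1$ otherwise. While he stands firm, the bit tells him nothing about the date.

Delay matters only if it lasts a positive length of real time. I therefore consider a *frequent-offer limit*, meaning a sequence of games with period length $\Delta\to0$ such that

$$\delta_i=e^{-r_i\Delta},\qquad T\Delta\to D,$$

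where $r_A,r_C,D\in(0,\infty)$ are fixed. Let $\tau$ be the period of agreement, with $\tau=\infty$ if there is none. The *agreement date* is $\tau\Delta$.

**Theorem 2 (Delay and a Folk Theorem).** *Let $A$ have the one-bit memory and make the first and last offers, so that $T$ is odd. Consider a frequent-offer limit.*

1. *(War of attrition.) Fix $\ell\in(0,1)$ and a distribution $G$ on $[0,D]$ that is not concentrated at $0$. For some $h\in(\ell,1)$, and along a subsequence, there are MBE whose outcomes converge in distribution to the following. Player $C$ demands $h$ until a date drawn from $G$, and then settles for $\ell$. Until that date, $A$ accepts $h$ at the constant rate*
$$\lambda=\frac{r_C\,\ell}{h-\ell}.$$
2. *(Any timing.) Every distribution on $[0,D]$ is the limit distribution of the agreement date along some sequence of MBE.*
3. *(Any payoffs.) Let $0<u<1$ and $0<w<f(u)$. There is $\bar D$ such that, for each $D\ge\bar D$ and all sufficiently small $\Delta$, some MBE gives exactly $u$ to $C$ and $w$ to $A$.*

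Taking $G$ to be a point mass at $D$ gives a deadline effect. Agreements arrive at a constant rate, and the remaining probability $e^{-\lambda D}$ is concentrated at the deadline. Corollary 1 shows that part 3 fails for even $T$ under every memory.

In these equilibria $A$ always demands everything, and he reads any unexpected offer as a sign that only his own final offer remains. On the path he behaves exactly as an absentminded player could. The difference lies in the deviation behind Theorem 1. He would like to end the stalemate by offering slightly more than $\ell$. But this would change his state, and $C$ expects a player who has conceded once to give up much more. She would reject the offer, so he does not make it.

The construction relies on beliefs off the path. These beliefs are limits of Bayesian beliefs in the sense of Kreps and Wilson (1982), with trembles by $A$ that do not depend on the date. The remark after Lemma 4 gives the details.

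### 3.2 Interpretation and Application

Theorem 1 needs very little forgetting. Suppose that $A$ has perfect recall until an odd period $s\le T-2$, and from then on remembers only the history before $s$. Each subgame beginning at $s$ is a copy of the game in Theorem 1, so MBE play there yields $x^*$. Because $x^*$ is a fixed point of backward induction, the whole game yields $x^*$. For odd $T$, the entire last-mover advantage disappears if $A$ merely cannot tell his last two turns to propose apart.

The multiself approach matters here. In Wittbrodt's binary model, MBE are interpreted as ex-ante choices of a stationary plan. That interpretation does not carry over to alternating offers. If $T$ is odd, the plan "offer $0$ and reject everything" earns $\delta_A^{T-1}$ against $C$'s equilibrium strategy, which exceeds $f(x^*)$ when there is little discounting before the deadline. An absentminded player cannot carry out this deviation, because no single self controls the others.

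The model therefore fits a party whose decisions are made one at a time, such as an office that assigns each message in a negotiation to a new agent. It may also fit software agents, which can fail to track real-time deadlines (Sehgal, Guntuku and Ungar, 2026). For such parties, a partial record can permit delay that would not occur with a full record or with none.

## 4 Extensions

Consider again an absentminded player. Under a *Markov protocol*, the proposer is drawn by a time-homogeneous Markov chain on $\{A,C\}$ in which each player is followed by the other with positive probability. The initial distribution is arbitrary. This class includes independent random recognition, and alternating offers with either player opening.

Exact immediate agreement can now fail.

**Example 1.** Let $f(z)=1-z$, $\delta_A=\delta_C=0.9$ and $T=2$, and let a fair coin choose the proposer in each period. Player $A$ offers $0$ and accepts $z\le1/2$. Player $C$ offers $1/2$. She accepts offers of at least $0.225$ in period 1 and every offer in period 2.

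In either role, $A$'s discounted frequencies of the two periods are $0.5$ and $0.225$. His rejection payoffs are $0.675$ and $0$. With these weights, offering $0$ yields $0.5625$, while offering $0.225$ yields $0.561875$. Accepting $1/2$ yields $0.3625$, while rejecting it yields $0.3375$. Let him attribute higher demands to period 1 and lower demands to period 2. This is an MBE, and the first offer is rejected with probability $1/2$.

Such delay does not survive frequent offers.

**Theorem 3 (No Real-Time Delay).** *Let $A$ be absentminded and fix a Markov protocol. In any frequent-offer limit and along any sequence of MBE, $\Pr(\tau\Delta>\varepsilon)\to0$ for every $\varepsilon>0$. In particular, the probability of disagreement vanishes.*

Theorem 3 concerns timing only. I do not claim that the terms are unique under these other protocols.

## 5 Conclusion

When the surplus is divisible, waiting is costly, and both parties make frequent offers under a Markov protocol, one absentminded party does not produce real-time delay. Under alternating offers with that party opening, the finite game has exactly the outcome of the infinite one. Limited memory can nevertheless produce long stalemates and deadline effects. It is enough that the party with the first and last offers cannot tell the date but remembers having conceded.

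## Appendix

Lemmas 1–3 concern an MBE with an absentminded player and $T\ge3$, under any Markov protocol. Alternating offers are a special case.

Since $(F,p)$ does not depend on the history, $C$'s value at the start of a period depends only on the period and the proposer. Let $v$ be the largest value she has at the start of any period $t\ge2$, once the proposer is known, and set

$$c=\delta_Cv.$$

Her rejection payoff never exceeds $c$. Call an offer by $C$ *optimal* if it is a best choice for her at some history.

Let $Z_t$ be the offer in period $t$. Let $U=\delta_A^{\tau-1}f(Z_\tau)$ be $A$'s realized payoff, with $U=0$ if $\tau=\infty$. Let $\mathcal A$ and $\mathcal C$ be the random sets of periods actually played in which $A$ and $C$ propose. I write $E[X;B]$ for $E[X\mathbf 1_B]$.

**Lemma 1.** *We have $0<c<1$ and $F([0,c])=1$, and $v$ is attained at a history where $C$ proposes. If $z$ is optimal, then $p(z)>0$ and $p(z')\le p(z)$ for all $z'>z$.*

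*Proof.* Whatever his belief, $A$ accepts every $z$ with $f(z)>\delta_A$. So $C$ has a positive value whenever she proposes, and $0<c<v\le1$.

Every offer $x>c$ is accepted at every history. Such an offer is strictly worse for $A$ than an offer in $(c,x)$, so $F([0,c])=1$. Hence $C$'s value is at most $c$ when $A$ proposes, and $v$ is attained when she proposes. Since $v>c$, there is $z^\circ>c$ with $p(z^\circ)>0$.

When she proposes with rejection payoff $k\le c$, she maximizes $p(z)(z-k)$. This is positive at $z^\circ$, so any maximizer has $p(z)>0$ and $z>k$. For $z'>z$, the inequality $p(z')(z'-k)\le p(z)(z-k)$ then gives $p(z')\le p(z)$. ∎

**Lemma 2.** *The following hold:*

$$E\big[|\mathcal A|\,U\big]\ge f(c)\,E\sum_{t\in\mathcal A}\delta_A^{t-1},\tag{2}$$

$$E\big[|\mathcal C|\,U\big]=E\sum_{t\in\mathcal C}\delta_A^{t-1}f(Z_t).\tag{3}$$

*Proof.* Each statement is trivial if the relevant position is reached with probability zero, so suppose it is reached.

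By consistency, $A$'s expected payoff when he proposes, multiplied by $E|\mathcal A|$, equals $\sum_tE[U;t\in\mathcal A]=E[|\mathcal A|U]$. An offer $x>c$ is surely accepted. On the same scale it yields $f(x)E\sum_{t\in\mathcal A}\delta_A^{t-1}$. Letting $x\downarrow c$ gives (2).

Almost every offer $z$ made by $C$ is optimal, so $p(z)>0$ and acceptance is a best response. Thus $A$'s expected payoff conditional on $z$ equals his expected payoff from accepting $z$. Integrating against the expected counts of offers gives (3). ∎

The next lemma compares the demands that are made with those that are accepted.

**Lemma 3.** *For $a\in\mathbb R$, let $Y(a)=E[\delta_A^{\tau-1}(Z_\tau-a);\tau\in\mathcal C]$. If $Y(a)\ge0$, then*

$$E\sum_{t\in\mathcal C}\delta_A^{t-1}(Z_t-a)\ge Y(a).$$

*Proof.* We have $Y(a)=E\sum_{t\in\mathcal C}\delta_A^{t-1}p(Z_t)(Z_t-a)$. Let $\bar p=\sup\{p(z):z\ge a\}$, with $\bar p=0$ if $a>1$.

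If $\bar p=0$, every optimal offer has $z<a$ and $p(z)>0$. Then $Y(a)\ge0$ forces $\mathcal C=\emptyset$ almost surely, and both sides vanish.

Suppose $\bar p>0$ and let $z$ be optimal. If $z\ge a$, then $p(z)\le\bar p$. If $z<a$, then $p(z)\ge\bar p$ by Lemma 1. In both cases $p(z)(z-a)\le\bar p\,(z-a)$. The left side of the claim is therefore at least $Y(a)/\bar p\ge Y(a)$. ∎

I also use the following identity. With $B_t=E[Z_\tau-c;\tau\le t]$, summation by parts gives

$$E\big[\delta_A^{\tau-1}(Z_\tau-c);\tau\le T\big]=\sum_{t=1}^{T-1}(\delta_A^{t-1}-\delta_A^t)B_t+\delta_A^{T-1}B_T.\tag{4}$$

The weights on the right are positive and sum to one.

### Proof of Theorem 1

**Step 1: Existence.** Let $A$ offer $x^*$ and accept exactly the offers $z\le z^*$. Let $C$ offer $z^*$, accept exactly the offers $x\ge x^*$ before period $T$, and accept everything in period $T$. Let $A$ believe that it is period 1 when he proposes and period 2 when he responds. These beliefs are consistent.

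Player $C$'s value is $z^*$ whenever she proposes, so her strategy is optimal by (1). Player $A$'s rejection payoff in period 2 is $\delta_Af(x^*)=f(z^*)$, so his acceptance rule is optimal. In period 1, a rejected offer yields $\delta_Af(z^*)<f(x^*)$, so his offer is optimal.

**Step 2: Offers average at least $c$.** Fix any MBE, and let $V_t$ be $C$'s value at the start of period $t$. For even $t$ we have $V_2\ge V_t$, because from period 2 she can imitate the strategy she would use from period $t$. By Lemma 1, $v=V_2$. Her rejection payoff in period 1 is thus $c$. Since $F([0,c])=1$, her equilibrium payoff is also $c$.

Her rejection payoff never exceeds $c$, so for every $t\le T$,

$$c\le E[Z_\tau;\tau\le t]+c\Pr(\tau>t).$$

That is, $B_t\ge0$. Let $X=E[\delta_A^{\tau-1}(Z_\tau-c);\tau\in\mathcal A]$. By (4), $X+Y(c)\ge0$. By Lemma 1, $X\le0$, and so $Y(c)\ge0$.

Define $S=\mathcal C\cup\{\tau\}$ if $\tau\in\mathcal A$, and $S=\mathcal C$ otherwise. Lemma 3 gives

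$$E\sum_{t\in S}\delta_A^{t-1}(Z_t-c)\ge X+Y(c)\ge0.$$

Since $f$ is concave and decreasing, Jensen's inequality yields

$$E\sum_{t\in S}\delta_A^{t-1}f(Z_t)\le f(c)\,E\sum_{t\in S}\delta_A^{t-1}.\tag{5}$$

**Step 3: Agreement is immediate.** Offers alternate and $A$ opens. So $|\mathcal A|=|\mathcal C|$ if $\tau\in\mathcal C$, and $|\mathcal A|=|\mathcal C|+1$ if $\tau\in\mathcal A$. If $\tau=\infty$, then $U=0$. By (3) and (2),

$$E\sum_{t\in S}\delta_A^{t-1}f(Z_t)=E\big[|\mathcal C|U\big]+E[U;\tau\in\mathcal A]=E\big[|\mathcal A|U\big]\ge f(c)\,E\sum_{t\in\mathcal A}\delta_A^{t-1}.\tag{6}$$

Map each $t\in\mathcal C$ to $t-1$, and map $\tau$ to itself if $\tau\in\mathcal A$. This is an injection from $S$ into $\mathcal A$. Hence

$$\sum_{t\in\mathcal A}\delta_A^{t-1}\ge\sum_{t\in S}\delta_A^{t-1},$$

with strict inequality whenever $\mathcal C\ne\emptyset$. As $f(c)>0$, (5) and (6) imply that $\mathcal C=\emptyset$ almost surely. So $\tau=1$. Offers below $c$ are rejected in period 1, and therefore $F$ is a point mass at $c$.

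**Step 4: The terms.** Let $g(x)=f^{-1}(\delta_Af(x))$. Since $C$ accepts when indifferent, she accepts $c$ at every history. As a responder, $A$ therefore has rejection payoff $\delta_Af(c)$ before period $T$ and $0$ in period $T$. He accepts every $z<g(c)$ whatever his belief, so $V_2\ge g(c)$.

His responder position first occurs in period 2. Starting from any period-2 history, the game ends by period 3, so the position does not recur. By consistency, he assigns probability one to period 2 after almost every offer $z$ that $C$ makes from $\nu$. Such an offer has $p(z)>0$. Since $T\ge3$, this requires $f(z)\ge\delta_Af(c)$, that is, $z\le g(c)$.

The value $V_2$ is an average of this $z$ and a smaller rejection payoff, so $V_2\le g(c)$. Thus $c=\delta_CV_2$ and $f(V_2)=\delta_Af(c)$. This is (1), so $c=x^*$. ∎

### Proof of Corollary 1

**Part 1.** With perfect recall, backward induction gives immediate agreement, and $A$'s offers satisfy $x_t=\delta_Cg(x_{t+2})$. The map $\delta_Cg$ is strictly increasing and fixes $x^*$. If $T$ is odd, the recursion starts from $x_T=0<x^*$, so $x_1<x^*$. If $T$ is even, it starts from $x_{T-1}=\delta_C>x^*$, so $x_1>x^*$.

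**Part 2.** Let $m$ be the infimum of $C$'s continuation values over histories at which she proposes. Since $T$ is even, her value is at least $\delta_Cm$ whenever $A$ proposes. Every pair of continuation payoffs lies in the convex set $\{(u,w):0\le w\le f(u)\}$. So $A$'s value at those histories is at most $f(\delta_Cm)$.

Whatever his memory and belief, he therefore accepts every $z<g(\delta_Cm)$. Hence $m\ge g(\delta_Cm)$, or $f(m)/f(\delta_Cm)\le\delta_A$. This gives $m\ge z^*$. In period 1, $C$ receives at least $\delta_Cz^*=x^*$, and $A$ at most $f(x^*)$. ∎

### Proof of Theorem 2

Write $T=2N+1$ with $N\ge2$, and call period $2n$ *round* $n$. Let $\kappa$ be a random round in $\{1,\dots,N\}$, and set $\eta=\Pr(\kappa=N)$. For $0<\ell<h\le1$, define

$$q=\frac{(1-\delta_C^2)\ell}{h-\delta_C^2\ell}\in(0,1),\qquad Q=\delta_A^2(1-q),\qquad y=\frac{qf(h)}{1-Q},$$

$$\Gamma_\Delta(h)=E\left[(\kappa-1)Q^{\kappa-1}\big(f(\ell)-y\big)-\frac{1-Q^{\kappa-1}}{1-Q}\big(f(h)-y\big)\right].$$

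**Lemma 4.** *Let $0<\ell<h<b<1$. Suppose that $\Gamma_\Delta(h)=0$ and*

$$f(\ell)\le\delta_A,\qquad f(\delta_Cb)\le\delta_Af(h),\qquad 0<\eta\le(1-\eta)(1-\delta_A^2)f(b).\tag{7}$$

*Under the one-bit memory, there is an MBE with the following path. Player $A$ offers $0$, which is rejected. Player $C$ demands $h$ before round $\kappa$ and $\ell$ in round $\kappa$. These demands are accepted with probabilities $q$ and $1$. Her payoff is $\delta_C\ell$.*

*Proof.* **Strategies.** Player $A$ offers $0$ in both states. In state 0 he accepts $\ell$, and he accepts $h$ with probability $q$. In state 1 he accepts $b$. Any other offer in either state is *unexpected*, and he accepts it if and only if $f(z)>\delta_A$.

In round $n$ and state 0, $C$ demands $\ell$ with probability $\Pr(\kappa=n\mid\kappa\ge n)$ and $h$ otherwise. In state 1 she demands $b$. Before period $T$ she accepts exactly the offers $x\ge\delta_Cb$. In period $T$ she accepts everything.

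**Beliefs.** Both state-0 positions are on the path, which determines their frequencies. For the state-1 responder, let $\nu$ be the state-0 proposer's belief, with each history extended by a rejected offer of $\ell$. This offer is indeed rejected, because (7) gives $\delta_Cb>h>\ell$. For the state-1 proposer, let $\nu$ be concentrated on a period-$T$ history in which $A$ first conceded in period $T-2$ and then rejected an unexpected offer. Every unexpected offer is attributed to period $T-1$. These beliefs are consistent.

**Optimality for $C$.** By (7), an unexpected offer is accepted only if it is below $\ell$. In state 1 it is therefore optimal to demand $b$, and her value as proposer is $b$.

In state 0 her value as proposer is $\ell$, by backward induction. In round $N$, demanding $h$ yields $qh<\ell$. In an earlier round it yields $qh+(1-q)\delta_C^2\ell=\ell$. A surely rejected demand yields at most $\delta_C^2\ell$.

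Before period $T$, rejecting $0$ gives her a positive payoff. Rejecting any $x>0$ leaves $A$ in state 1 and gives her $\delta_Cb$. Her acceptance rule is therefore optimal, and she accepts when indifferent.

**Optimality for $A$.** There are six cases. The weights below include discounting and omit common factors.

*Unexpected offer.* In period $T-1$ his rejection payoff is $\delta_Af(0)=\delta_A$, so his rule is optimal.

*Demand $h$ in state 0.* Conditional on $\kappa$, his value in round $n\le\kappa$ satisfies $W_\kappa=f(\ell)$ and $W_n=qf(h)+QW_{n+1}$ for $n<\kappa$. Hence

$$W_n=y+Q^{\kappa-n}\big(f(\ell)-y\big).\tag{8}$$

His weighted gain from following the strategy rather than accepting is

$$E\sum_{n<\kappa}Q^{n-1}\big(W_n-f(h)\big)=\Gamma_\Delta(h)=0.$$

Since $q<1$, he is indifferent between accepting and rejecting.

*Demand $\ell$ in state 0.* Round $n$ has weight $\Pr(\kappa=n)Q^{n-1}$. For $n<N$, rejection yields at most $\delta_A^2f(\ell)$. For $n=N$, acceptance loses at most $1$. The weighted gain from accepting is at least

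$$Q^{N-1}\big[(1-\eta)(1-\delta_A^2)f(\ell)-\eta\big]\ge0.$$

*Demand $b$ in state 1.* Round $n$ has weight $\Pr(\kappa\ge n)Q^{n-1}$. This is $1$ for $n=1$ and at most $\eta$ for $n=N$. Acceptance gains $(1-\delta_A^2)f(b)$ for $n<N$ and loses at most $1$ for $n=N$. By (7), it is optimal.

*Proposing in state 0.* Period $T$ is not reached on the path. Offering $0$ leads to a state-0 response in the next period, at which acceptance is optimal and the demand is at most $h$. Its weighted average payoff is therefore at least $\delta_Af(h)$. A positive offer yields at most $f(\delta_Cb)$ if accepted, and $\delta_Af(b)<f(\delta_Cb)$ if rejected. By (7), offering $0$ is optimal.

*Proposing in state 1.* He believes that it is period $T$, so offering $0$ is optimal. ∎

*Remark.* Restrict offers to any finite set containing $0,\ell,h,b,1$. Let $C$'s offers in period $T-1$ tremble with probability of order $\epsilon$. Let all other moves tremble with probability of order $\epsilon^2$, independently of the date.

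An unexpected offer in state 0 then has probability of order $\epsilon$ in period $T-1$, against $\epsilon^2$ earlier. In state 1 the orders are $\epsilon^3$ and $\epsilon^4$. A state-1 proposal has order $\epsilon^3$ in period $T$ and at most $\epsilon^4$ earlier. To leading order, demand $b$ in state 1 follows a single tremble by $A$. The limiting beliefs about the date are those used above.

**The frequent-offer limit.** Fix $\ell\in(0,1)$ and $G$ not concentrated at $0$. Choose $\kappa$ so that $\eta=\Delta^2$ and $2\Delta\kappa$ converges in distribution to $G$. For fixed $h\in(\ell,1]$, set $\lambda=r_C\ell/(h-\ell)$ and $\rho=r_A+\lambda$. Then $q/(2\Delta)\to\lambda$, $(1-Q)/(2\Delta)\to\rho$, and $y\to\lambda f(h)/\rho$. It follows that $2\Delta\rho^2\,\Gamma_\Delta(h)$ converges to

$$\Gamma(h)=\int\Big\{\rho se^{-\rho s}\big[\rho\big(f(\ell)-f(h)\big)+r_Af(h)\big]-r_Af(h)\big(1-e^{-\rho s}\big)\Big\}\,G(ds).$$

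The same limit holds if $\ell$ is replaced by a sequence converging to $\ell$. The function $\Gamma$ is continuous on $(\ell,1]$, and $\Gamma(1)>0$ because $f(1)=0$.

Suppose that $\Gamma(h_0)<0$. Choose $h_0<h_1<b<1$ with $\Gamma(h_1)>0$. For all small $\Delta$, the continuous function $\Gamma_\Delta$ has a root $h\in(h_0,h_1)$. Conditions (7) also hold for small $\Delta$, since $f(b)<f(h_1)$ and $1-\delta_A^2$ is of order $\Delta$. So Lemma 4 gives an MBE with $h\in(h_0,h_1)$. Each part of the theorem now follows from a choice of $h_0$.

**Part 1.** Let $h\downarrow\ell$, so that $\rho\to\infty$. The term $\rho(f(\ell)-f(h))$ stays bounded, because $f$ is Lipschitz near $\ell$. By dominated convergence,

$$\Gamma(h)\to-r_Af(\ell)\,G\big((0,D]\big)<0.$$

Hence some $h_0>\ell$ has $\Gamma(h_0)<0$. Along a subsequence, the roots converge to some $h\in[h_0,h_1]$, and $q/(2\Delta)$ converges to the corresponding $\lambda$. This is the stated outcome.

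**Part 2.** Suppose first that $G$ is not concentrated at $0$. Since $xe^{-x}<1-e^{-x}$ for $x>0$, there is $h_0\in(0,1)$ with

$$\int r_Ase^{-r_As}\,G(ds)<f(h_0)\int\big(1-e^{-r_As}\big)\,G(ds).$$

As $\ell\downarrow0$ with $h=h_0$ fixed, $\rho\to r_A$ and $f(\ell)\to1$. So $\Gamma(h_0)<0$ for all small $\ell$.

In the resulting MBE, agreement occurs before round $\kappa$ with probability at most $Nq$. The upper limit of $Nq$ as $\Delta\to0$ is at most $Dr_C\ell/(h_0-\ell)$. Letting $\ell\to0$ slowly enough as $\Delta\to0$ gives agreement dates that converge to $G$. The point mass at $0$ is a limit of such distributions, and a diagonal argument covers it.

**Part 3.** Let $G$ be the point mass at $D$. Take $\kappa\in\{N-1,N\}$ and $\ell=u/\delta_C$, which converges to $u$. Choose $h_0\in(u,1)$ with $f(h_0)<w$. As $D\to\infty$, $\Gamma(h_0)\to-r_Af(h_0)<0$. So there is $\bar D$ such that, for all $D\ge\bar D$,

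$$\Gamma(h_0)<0\qquad\text{and}\qquad f(h_0)+e^{-r_AD}<w.$$

For such $D$ and small $\Delta$, there is an MBE with $h>h_0$ in which $C$ receives $\delta_C\ell=u$. Since $y\le f(h)$, equation (8) shows that $A$ receives at most $f(h_0)+\delta_A^{2(N-2)}$, which is below $w$ for small $\Delta$.

Now replace $\kappa$ by $1$ with probability $\alpha\in[0,1)$. This multiplies $\Gamma_\Delta(h)$ and $\eta$ by $1-\alpha$, so Lemma 4 still applies and $C$ still receives $u$. Player $A$'s payoff is affine in $\alpha$. As $\alpha\to1$ it tends to $\delta_Af(u/\delta_C)$, which exceeds $w$ for small $\Delta$. Some $\alpha$ therefore gives him exactly $w$. ∎

### Proof of Theorem 3

Suppose not. Then for some $\varepsilon\in(0,D)$ we have $\Pr(\tau\Delta>\varepsilon)\ge\varepsilon$ along a subsequence. Pass to a further subsequence on which $c\to c_\infty$.

**Step 1: $C$'s payoff is at least $c-O(\Delta)$.** Let $V_t(i)$ be her optimal value against $(F,p)$ from period $t$ when $i$ proposes, with $V_{T+1}=0$. Then $V_t=\Phi(V_{t+1})$ for a Bellman operator $\Phi$ that is monotone and nonexpansive in the sup norm.

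Monotonicity gives $V_t\ge V_{t+1}$, and so $\sum_{t=1}^T\|V_t-V_{t+1}\|\le V_1(A)+V_1(C)\le2$. Nonexpansiveness makes the first term of this sum the smallest. Thus $\|V_1-V_2\|\le2/T$.

Let $\pi_{ij}$ be the transition probabilities. She can secure her rejection payoff, by rejecting or by demanding $1$. Hence

$$V_1(i)\ge\delta_C\sum_j\pi_{ij}V_2(j)\ge\sum_j\pi_{ij}V_1(j)-O(\Delta).$$

Since $\pi_{AC},\pi_{CA}>0$, it follows that $|V_1(A)-V_1(C)|=O(\Delta)$. As $\max_iV_1(i)\ge v\ge c$, the claim follows.

**Step 2: $A$'s two roles have the same average value.** Let $L=\min\{\tau,T\}$ and define

$$M=E\sum_{t\le L}\delta_A^{t-1},\qquad\bar w=\frac{E[LU]}{M}.$$

For small $\Delta$, we have $L>\varepsilon/\Delta$ with probability at least $\varepsilon$. So $M/T$ is bounded away from zero.

Draw the proposers for all $T$ periods in advance. Let $N_i(m)$ count the periods $t\le m$ assigned to $i$, and let $\mu_i>0$ be the stationary probability of $i$. By the ergodic theorem and bounded convergence,

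$$E\max_{m\le T}|N_i(m)-\mu_im|=o(T).$$

By summation by parts, the same bound holds when period $t$ is weighted by $\delta_A^{t-1}$. Therefore

$$E\big[|\mathcal A|U\big]=\mu_AE[LU]+o(T),\qquad E\sum_{t\in\mathcal A}\delta_A^{t-1}=\mu_AM+o(T),$$

and likewise for $\mathcal C$. Lemma 2 now gives

$$f(c)-o(1)\le\bar w=\frac{E\sum_{t\in\mathcal C}\delta_A^{t-1}f(Z_t)}{E\sum_{t\in\mathcal C}\delta_A^{t-1}}+o(1).\tag{9}$$

**Step 3: $c_\infty>0$.** Since $U\le\delta_A^{L-1}$,

$$M-E[LU]\ge E\sum_{t\le L}\big(\delta_A^{t-1}-\delta_A^{L-1}\big)\ge\gamma T$$

for some constant $\gamma>0$ and all small $\Delta$. The last inequality keeps only the terms $t\le\varepsilon/(2\Delta)$ on the event $L>\varepsilon/\Delta$. As $M\le T$, we get $\bar w\le1-\gamma$. By (9), $f(c_\infty)<1$.

**Step 4: Demands exceed $c$ by a fixed margin.** Player $C$'s payoff is at most $E[Z_\tau;\tau\le t]+\delta_C^{t-1}c\Pr(\tau>t)$. By Step 1, uniformly in $t$,

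$$B_t\ge c\big(1-\delta_C^{t-1}\big)\Pr(\tau>t)-O(\Delta).$$

So every $B_t$ is at least $-O(\Delta)$. For $t\Delta\in[\varepsilon/2,\varepsilon]$, Step 3 shows that $B_t$ is bounded below by a positive constant. The total weight of these periods in (4) is bounded away from zero. Hence there is $\theta>0$ such that, for small $\Delta$,

$$E\big[\delta_A^{\tau-1}(Z_\tau-c);\tau\le T\big]\ge\theta.$$

It follows that $E[\delta_A^{\tau-1}(Z_\tau-c-\theta);\tau\le T]\ge0$. Player $A$'s offers are at most $c$, so $Y(c+\theta)\ge0$. By Lemma 3, the weighted average of $C$'s demands is at least $c+\theta$. In particular, $c+\theta\le1$.

By Jensen's inequality, the ratio in (9) is at most $f(c+\theta)$. Taking limits in (9) gives $f(c_\infty)\le f(c_\infty+\theta)$. This is impossible, because $f$ is strictly decreasing. ∎
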